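# Estimating Scores on Lie Groups via Anticipating Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

The trivialized target score identity of Kim et al. (2026) writes the score of a diffusion on any connected Lie group as a conditional expectation, but gives no bound on the integrand. We show that, for nondegenerate targets, the second moment of this integrand grows exponentially in the noise level $t$ on every group of exponential volume growth. We then give an identity that needs no regularity of the target and has the smallest possible second moment on all these groups, up to logarithmic factors. The optimal order is $t^{-1/2}$ if the group is amenable and constant otherwise. Reaching $t^{-1/2}$ requires looking ahead along the noise path: adapted controls give no decay at all. As an application, we determine on which groups diffusion sampling from pure noise converges to its target.

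## 1 Introduction

Undoing an unknown transformation of a datum can be posed as sampling from a density on a Lie group. Kim et al. (2026) solve this problem with a diffusion sampler, TIED. Their central result is an identity that expresses the noisy score as an average of energy gradients in the Lie algebra. Such an identity is only useful if the averaged quantity is not too large. This leads to our question: on a general Lie group, how small can the integrand of a score identity be?

In the target score identity, the gradient is multiplied by the adjoint matrix of the noise, which can be exponentially large. Integration by parts on the noise path removes this factor and leaves a bounded second moment. To make the second moment decay, the perturbation must be spread over a long time and placed where the path expands the relevant directions. We do this on every amenable group, with any left-invariant metric and without evaluating the heat kernel.

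The paper makes three **contributions**:

1. We construct a score identity, valid for every target density, whose second moment is at most $t^{-1/2}(\log t)^{O(1)}$ on every connected amenable Lie group.
2. We prove lower bounds for all score identities. Together with the upper bounds, they determine the optimal order, up to logarithms, on every group of exponential growth.
3. We show that the bias from starting the sampler at pure noise vanishes on amenable groups. On every other group it can stay arbitrarily close to one in total variation.

## 2 Background and Related Work

### 2.1 Target score identities

Akhound-Sadegh et al. (2024) and De Bortoli et al. (2024) express noisy scores through clean energy gradients. Kim et al. (2026, Prop. 4.2) extend this to groups with no bi-invariant metric. In Euclidean space, Kahouli et al. (2025) and Duston and Bui-Thanh (2026) reduce the variance by blending with the denoising identity. That identity uses the transition density, which is unavailable on most groups.

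### 2.2 Integration by parts on path space

The formulas of Bismut (1984) and Elworthy and Li (1994) avoid the transition density. Our bounded integrand for non-amenable groups is their formula, and we claim no novelty for it. Pidstrigach et al. (2025) use Malliavin weights for score learning. Closest to our setting, Morimoto (2026) builds score targets on manifolds from the minimum-norm Malliavin control and proves unbiasedness under integrability assumptions. Our concern is the size of such weights at large time.

Non-adapted constructions give large-time estimates on the Heisenberg group (Banerjee et al., 2016), on step-two Carnot groups and for planar kinetic Brownian motion (Arnaudon et al., 2024, 2026). All these settings have polynomial growth.

### 2.3 Random walks and amenability

It is classical that random walks on non-amenable groups remember their starting point, and that entropy growth measures this memory (Kaimanovich and Vershik, 1983). Diffusive escape rates (Thompson, 2013) therefore suggest the order $t^{-1/2}$ for the second moment of the true score. Entropy arguments do not supply an integrand that attains it.

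Our proofs borrow the exponential radical of Guivarc'h and Osin (see Osin, 2002), correctors from homogenization (Alexopoulos, 1992), and the comparison of past and future familiar from the theory of random matrix products initiated by Furstenberg (1963).

## 3 Score Identities on Lie Groups

### 3.1 Preliminaries

**Lie groups.** Let $G$ be a connected Lie group of dimension $n$. Fix an inner product on its Lie algebra $\mathfrak g$, with orthonormal basis $e_i$ and left-invariant distance $\operatorname{dist}$. The trivialized gradient is defined by $\langle\nabla f(g),v\rangle=\frac{d}{d\varepsilon}f(g\exp\varepsilon v)|_{0}$. Unless stated otherwise, constants $c,C>0$ depend only on $G$ and the inner product.

The group is *amenable* if its quotient by the solvable radical is compact. Similarity groups and groups of triangular matrices are amenable and have exponential volume growth. The four noncompact groups in the experiments of Kim et al. are non-amenable.

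**Noise.** Let $B$ be a standard Brownian motion in $\mathfrak g$, and let $dw_u=w_u\circ dB_u$ with $w_0=e$. This is the continuous limit of the products of exponentials that TIED simulates, with time measured by accumulated variance. Write $k_u$ for the law of $w_u$ and $A_u=\operatorname{Ad}(w_u)$.

Since $k_t$ is invariant under inversion, we can realize the noisy sample as $g_t=g_0w_t^{-1}$, with $g_0\sim p_0$ independent of $B$. Densities refer to a right Haar measure $\mu$. The pair $(g_t,B)$ then has law
$$p_0(gw_t)\,\mu(dg)\,\mathbb P(dB),\tag{1}$$
and $p_t(g)=\mathbb E\,p_0(gw_t)$ is smooth and positive. Using left Haar measure, as Kim et al. do, adds one constant vector to every score.

### 3.2 Problem statement

Call an integrable random vector $S$ an *integrand* at time $t$ if
$$\nabla\log p_t(g_t)=\mathbb E[S\mid g_t].$$
The identity of Kim et al. states that, for regular $p_0$, one integrand is
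$$S_t^{\rm TSI}=A_t^{-\top}\nabla\log p_0(g_0).$$
Every integrand satisfies
$$\mathbb E|S|^2=\mathcal I(p_t)+\mathbb E|S-\nabla\log p_t(g_t)|^2,\qquad \mathcal I(p)=\int|\nabla\log p|^2p\,d\mu.\tag{2}$$
We seek an integrand built from the noise path, without the heat kernel, whose second moment has the order of $\mathcal I(p_t)$.

## 4 Anticipating Score Identity

### 4.1 Challenges at large noise

A *control* is a possibly random $h\in L^2([0,t];\mathfrak g)$. We say that it *produces* the vector $\int A_uh_u\,du$. If adapted controls $h^i$ produce the basis vectors $e_i$, the Bismut–Elworthy–Li formula gives the integrand $\sum_ie_i\int\langle h^i,dB\rangle$.

**Proposition 4.1 (Limits of existing identities).** *If $G$ has exponential growth, there is $\lambda>0$ with the following properties.*

1. *If $\nabla\log p_0(g_0)$ has a finite, nonsingular second-moment matrix, then $\mathbb E|S^{\rm TSI}_t|^2\ge c(p_0)e^{\lambda t}$.*
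2. *For every $t$, every integrand given by adapted square-integrable controls has second moment at least $\lambda$.*

The proof, in §B.1, derives both bounds from one eigenvector of the second-moment semigroup of $A_t^{-1}$.

### 4.2 A score identity of optimal size

**Theorem 4.2 (Anticipating score identity).** *Let $G$ be any connected Lie group. For each $t>0$, the vector $Z_t$ constructed in §B.3 depends only on $B|_{[0,t]}$ and satisfies the following.*

1. *For every probability density $p_0$,*
$$\nabla\log p_t(g_t)=\mathbb E[Z_t\mid g_t].$$
2. *We have $\mathbb E|Z_t|^2\le C(1+1/t)$. If $G$ is amenable and $t\ge4$, then*
$$\mathbb E|Z_t|^2\le \frac{C(\log t)^C}{\sqrt t}.$$
3. *Let $p_0$ be any density and $S$ any integrand at time $t$. If $G$ is non-amenable, then $\mathbb E|S|^2\ge c$. If $G$ is amenable of exponential growth and $t\ge t_0(p_0)$, then $\mathbb E|S|^2\ge c/\sqrt t$.*

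The proof occupies §B.2–B.4. On an amenable group, $\mathfrak g$ has a nilpotent ideal $\mathfrak n$ modulo which the matrices $A_u$ are bounded. The construction has three steps.

1. Produce the required direction modulo $\mathfrak n$ with an adapted control on $[0,\tau]$. This contributes $O(1/\tau)$ to the second moment.
2. Produce the remainder, which can be exponentially large, with anticipating controls acting on the later noise in $\mathfrak n$.
3. Choose the largest dyadic $\tau\le\sqrt t$ for which step 2 is as cheap as step 1, up to logarithms.

A given $\tau$ fails with probability about $\tau/\sqrt t$, so each scale contributes about $t^{-1/2}$.

Whenever $S_t^{\rm TSI}$ is an integrand, so is $\eta S_t^{\rm TSI}+(1-\eta)Z_t$. This family contains the identity of Kim et al., so energy gradients can still be used at small noise.

The theorem also gives a Monte Carlo estimator. For $p_0\propto e^{-E}$ and $N$ independent noise paths, set
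$$\hat s_N(g)=\sum_{i}e^{-E(gw^{(i)}_t)}Z_t^{(i)}\Big/\sum_{i}e^{-E(gw^{(i)}_t)}.$$
By (1) and the law of large numbers, it is consistent at almost every $g$, with no smoothness assumption on $E$. As a convex combination, it satisfies $\mathbb E|\hat s_N(g)|^2\le N\,\mathbb E|Z_t|^2$ for every energy and every $g$.

### 4.3 Application to diffusion sampling

TIED starts its reverse process from $k_T$ in place of $p_T$. With exact time reversal, its output law is
$$q_T=\int \mathbb P(g_0\in\cdot\mid g_T=y)\,k_T(dy).$$
This is defined for any probability measure $p_0$.

**Proposition 4.3 (Initialization bias).**

1. *If $G$ is amenable and $T\ge5$, then $\mathrm{TV}(q_T,p_0)\le C(\log T)^CT^{-1/2}\,\mathbb E\operatorname{dist}(e,g_0)^2$.*
2. *If $G$ is amenable of exponential growth, some two-point target has $\mathrm{TV}(q_T,p_0)\ge c/\sqrt T$ for all large $T$.*
3. *If $G$ is non-amenable and $\varepsilon>0$, some smooth positive target has $\mathrm{TV}(q_T,p_0)\ge1-\varepsilon$ for all $T\ge1$.*

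The proof is in §B.5. Thus, on the affine and homography groups, more noise need not remove the bias. This statement concerns the sampler's law before the lowest-energy selection that Kim et al. apply in their experiments.

## 5 Conclusion

On Lie groups of exponential growth, amenability determines the best possible size of a score identity, and $Z_t$ attains that size up to logarithms. The upper bound also holds on groups of polynomial growth, but we do not claim optimality there. The construction uses conditional moments of Gaussian polynomials, and we have not studied its numerical cost. It also leaves the degeneracy of the importance weights in $\hat s_N$ untouched.

## A Background

**Integration by parts.** Write $\partial_xf(g)=\frac d{d\varepsilon}f(\exp(\varepsilon x)g)|_0$. For $f\in C_c^\infty(G)$, the Malliavin derivative of $f(w_t)$ along a control producing $x$ is $\partial_xf(w_t)$ (Melcher, 2005). Hence, if $h$ produces $x$ and lies in the domain of the Skorokhod integral $\delta$,
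$$\mathbb E\,\partial_xf(w_t)=\mathbb E[f(w_t)\,\delta h].\tag{3}$$
For adapted $h$, $\delta h$ is the Itô integral. In general, $\mathbb E(\delta h)^2\le\mathbb E\|h\|^2+\mathbb E\|Dh\|^2$ (Nualart, 2006). These facts also hold for one part of the noise, conditionally on an independent remainder. Since $A_u^{\pm1}$ solve linear SDEs, $\mathbb E\sup_{u\le s}\|A_u^{\pm1}\|^p\le C_pe^{C_ps}$.

**Gaussian polynomials.** A *polynomial of degree $d$* is an element of the sum of the Wiener chaoses of order at most $d$, possibly Hilbert-valued. Its $L^p$ norms, $1\le p<\infty$, are equivalent with constants depending only on $p$ and $d$, and $\mathbb E\|DF\|^2\le d\,\mathbb E\|F\|^2$. For scalar $F\neq0$, Carbery and Wright (2001) give
$$\mathbb P(|F|\le\varepsilon\,\mathbb E|F|)\le C_d\,\varepsilon^{1/d}.\tag{4}$$

**Amenable groups.** A *module* $(W,\rho)$ will mean a subquotient of the adjoint representation. Let $\mathfrak r$ be the radical and $\mathfrak n=[\mathfrak g,\mathfrak r]$. This ideal acts as zero on every simple module, and $\mathfrak g/\mathfrak n$ is reductive (Bourbaki, §§5–6).

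If $G$ is amenable, $\mathfrak g/\mathfrak n$ is the sum of an abelian and a compact semisimple algebra. By Schur's lemma, each simple module has an inner product and a linear form $\alpha$ on $\mathfrak g$ such that
$$\rho(w_u)=e^{\alpha(B_u)}\times(\text{an orthogonal matrix}).\tag{5}$$
Call it *neutral* if $\alpha=0$. Let $\mathfrak e$ be the smallest ideal for which $\mathfrak g/\mathfrak e$ has only neutral composition factors. Then $\mathfrak e\subset\mathfrak n$, and by minimality $\mathfrak e$ has no neutral simple quotient. The group has exponential growth exactly when $\mathfrak e\ne0$ (Guivarc'h, 1973; Jenkins, 1973).

**Non-amenable groups.** Here there is $\lambda_0>0$ such that $k_s$ has norm $e^{-\lambda_0s}$ in the left and right regular representations (Berg and Christensen, 1974).

**Hellinger distance.** Let $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2(\mu)}$. For $y\sim p$, integrating $\nabla\sqrt p$ along a curve and using right invariance gives
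$$H(\operatorname{law}(y),\operatorname{law}(yg))\le\tfrac12\operatorname{dist}(e,g)\sqrt{\mathcal I(p)}.\tag{6}$$

## B Proofs

### B.1 Proof of Proposition 4.1

The maps $\mathcal T_t(P)=\mathbb E[A_t^{-\top}PA_t^{-1}]$ form a semigroup preserving the positive semidefinite cone. Let $\lambda$ be its exponential growth rate. By the Perron–Frobenius theorem for cones, $\mathcal T_tP_*=e^{\lambda t}P_*$ for some nonzero $P_*\succeq0$.

We claim that $\lambda>0$. If $G$ is amenable, then $\|A_t^{-1}\|\ge ce^{-\alpha(B_t)}$ for some $\alpha\ne0$, which suffices. Otherwise $G$ acts on a noncompact simple quotient of $\mathfrak g$. This action is strongly irreducible and unbounded, and has determinant one. Its top Lyapunov exponent is therefore positive (Furstenberg, 1963), and Jensen's inequality applies.

If $F\succ0$ is the second-moment matrix in part 1, then $\mathbb E|S_t^{\rm TSI}|^2=\operatorname{tr}\mathcal T_t(F)$. Since $F$ dominates a multiple of $P_*$, part 1 follows.

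For part 2, normalize $\|P_*\|=\lambda$, so that $\lambda P_*\succeq P_*^2$. Let an adapted $h$ produce $v$, and put $J_u=A_u^{-1}(v-\int_0^uA_sh_s\,ds)$. Itô's formula gives
$$\tfrac d{du}\mathbb E[J^\top P_*J]=\mathbb E[\lambda J^\top P_*J-2h^\top P_*J]\ge-\mathbb E|h_u|^2.$$
As $J_0=v$ and $J_t=0$, we get $\mathbb E\|h\|^2\ge v^\top P_*v$. Summing over the basis gives the lower bound $\operatorname{tr}P_*\ge\lambda$. ∎

### B.2 Costs of controls on amenable groups

In this subsection $G$ is amenable and $t\ge4$. The letter $L$ denotes a deterministic quantity $C(\log t)^C$ that may change from line to line. An event is *overwhelming* if, for any fixed $K$, it fails with probability $O(t^{-K})$ once the constants in $L$ are large enough.

For a module $W$ and an interval $I$, a control $h\in L^2(I;W)$ produces $\int_I\rho(w_u)h_u\,du$ at *cost* $\|h\|$. The least cost of producing $x$ is
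$$|x|_I=(x^\top\Gamma_I^{-1}x)^{1/2},\qquad\Gamma_I=\int_I\rho(w_u)\rho(w_u)^\top du.$$
It is attained by $h_u=\rho(w_u)^\top\Gamma_I^{-1}x$. The path *restarted* at $a$ is $u\mapsto w_a^{-1}w_{a+u}$.

**Lemma B.1 (Growth).** *With overwhelming probability, $\|\rho(w_u)^{\pm1}\|\le e^{L\sqrt{1+u}}$ for all $u\le t$.*

*Proof.* With overwhelming probability, $|B_u|\le L\sqrt{1+u}$ for all $u\le t$, and all increments of $\rho(w)^{\pm1}$ within unit intervals have norm at most $t^C$. Write these increments in block triangular form along a composition series, and expand their product. Each entry is a sum of at most $t^C$ terms. Each term contains at most $n$ off-diagonal blocks and at most $n+1$ runs of diagonal blocks. Bound the runs by (5). ∎

**Lemma B.2 (Expanded directions).** *Suppose $W$ has no neutral simple quotient. For $M\ge1$, let $\Theta_W(M)$ be the first integer $T\ge1$ such that $|x|_{[0,T]}\le e^{-M}|x|$ for all $x\in W$. Then*
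$$\mathbb E\sqrt{\Theta_W(M)\wedge t}\le LM.$$

*Proof.* We induct on $\dim W$, the case $W=0$ being trivial. Take a simple submodule $V$. The lemma holds for $W/V$. Changing the inner product shifts $M$ by a constant, so we may assume that (5) holds on $V$.

On $\{\Theta_{W/V}(M)\le T\}$, take the cheapest control producing $x$ modulo $V$ and lift it to $V^\perp$. It is linear in $x$ and vanishes for $x\in V$. It therefore produces $x-\pi x$ for a random projection $\pi:W\to V$, and
$$|x-\pi x|_{[0,T]}\le e^{-M}|x|.\tag{7}$$
Define $\Theta'(M)$ like $\Theta_W(M)$, but with $x$ ranging only over $V$. We first prove the bound for $\Theta'$.

*Case 1: $V$ is not neutral.* For $x\in V$,
$$|x|_{[0,T]}\le|x|\Big(\int_0^Te^{2\alpha(B_u)}du\Big)^{-1/2}.$$
With overwhelming probability, $\alpha(B)$ oscillates by at most $L$ on unit subintervals of $[0,t]$. The reflection principle then gives $\mathbb P(\Theta'(M)>T)\le LM/\sqrt T$ for $1\le T\le t$. Integrating against $dT/(2\sqrt T)$ gives the bound.

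*Case 2: $V$ is neutral.* Then $V$ has no invariant complement, since it would otherwise be a neutral quotient. As $\pi^\pm$ range over projections onto $V$, the functions
$$g\mapsto\pi^-\rho(g)-\rho(g)\pi^+$$
form a finite-dimensional affine space. This space does not contain zero: vanishing at $e$ forces $\pi^-=\pi^+$, and vanishing everywhere then makes the kernel invariant. So the $L^2(k_1)$ norms of these functions are bounded below. They are comparable to the $L^4(k_1)$ norms by finite dimensionality. By the Paley–Zygmund inequality, $\xi=\rho(w_1)$ satisfies
$$\mathbb P\big(\|\pi^-\xi-\xi\pi^+\|\ge c,\ \|\xi\|\le C\big)\ge c,\tag{8}$$
uniformly in $\pi^\pm$.

Put $M'=M+C_0$, with $C_0$ fixed below. By induction and Markov's inequality, some integer $T\le LM^2$ has $\mathbb P(\Theta_{W/V}(M')\le T)\ge\frac12$, unless $t\le LM^2$, in which case there is nothing to prove.

Split a block of length $2T+1$ into three independent pieces:

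- the reversed path $u\mapsto w_T^{-1}w_{T-u}$, which has the same law as $w$ on $[0,T]$;
- the increment $\xi=\rho(w_T^{-1}w_{T+1})$;
- the path restarted at $T+1$.

With probability at least $\frac14$, the first and third pieces give projections $\pi^-$ and $\pi^+$ as in (7). In the frame of time $T$, they produce $\xi x-\pi^-\xi x$ and $\xi x-\xi\pi^+x$. The difference is $(\pi^-\xi-\xi\pi^+)x\in V$, at cost at most $e^{-M'}(1+\|\xi\|)|x|$. Since $G$ acts isometrically on $V$, (8) shows that with probability at least $c$ the block produces some unit vector of $V$ at cost $Ce^{-M'}$.

For unit $y,z\in V$, simplicity gives $\mathbb E\langle y,\rho(w_1)z\rangle^2>0$. By compactness and boundedness, $\mathbb P(|\langle y,\rho(w_1)z\rangle|\ge c)\ge c$ uniformly. Run $\dim V$ blocks, each preceded by a gap of length one. Apply this inequality to each gap, with $y$ orthogonal to the vectors already obtained. With probability at least $c$, the resulting unit vectors have determinant at least $c$ in absolute value. Every unit vector of $V$ then costs at most $Ce^{-M'}$, which is at most $e^{-M}$ for a suitable constant $C_0$.

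Repeat this trial independently. By isometry on $V$, success for a restarted path is success for the original path. Thus $\mathbb E\,\Theta'(M)\le CT\le LM^2$.

*The induction step.* Let $\sigma=\Theta_{W/V}(M+1)$, with $\pi$ as in (7). If $\sigma\le t$, then on the event of Lemma B.1 we have $|\rho(w_\sigma)^{-1}\pi x|\le e^{L\sqrt\sigma}|x|$. Restart at $\sigma$ and wait a further time $\Theta'(M+1+L\sqrt\sigma)$. Now $x$ costs at most $2e^{-M-1}|x|$. By the strong Markov property,
$$\mathbb E\sqrt{\Theta_W(M)\wedge t}\le\mathbb E\sqrt{\sigma\wedge t}+L\,\mathbb E\big[(M+1+L\sqrt\sigma)1_{\sigma\le t}\big]+C\le LM.\qquad∎$$

We next treat $W^0=\mathfrak g/\mathfrak e$. Put $W^1=\mathfrak n/\mathfrak e$. For $j\ge1$, let $W^{j+1}$ be the smallest submodule of $W^j$ with semisimple quotient. Each $V_j=W^j/W^{j+1}$ has an invariant inner product. A linear splitting identifies $W^0$ with the orthogonal sum of the $V_j$. Let $\Lambda_s$ multiply $V_j$ by $s^{j/2}$.

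**Lemma B.3 (Neutral directions).** *For a suitable splitting, the following hold.*

*(a) For $s\ge1$ and $p\ge2$, the variable $\sup_{u\le s}\|\Lambda_s^{-1}\rho(w_u)^{\pm1}\Lambda_s\|$ has $L^p$ norm at most $(Cp)^C$. In particular, it is at most $L$ with overwhelming probability.*

*(b) For each integer $1\le s\le t$, with overwhelming probability, $|x|_{[0,s]}\le L|\Lambda_s^{-1}x|$ for all $x\in W^1$, using controls in $W^1$.*

*Proof.* (a) Write $\rho(e_i)=K_i+T_i$, where $K_i$ is block diagonal and skew, and $T_i$ raises the degree $j$. Let $T_i'$ be the part that raises it by exactly one. Changing the splitting by $1+\phi$, with $\phi$ of degree one, replaces $T_i'$ by $T_i'+[K_i,\phi]$. Choose $\phi$ to minimize the sum of the squared Hilbert–Schmidt norms. The first-order condition is $\sum_i[K_i,T_i']=0$.

Factor $\rho(w_u)=Y_uR_u$, where $R_u$ is the orthogonal block diagonal part. In Itô form,
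$$dY=\sum_iYRT_iR^\top dB^i+\tfrac12\sum_iYR\,(T_i^2+[K_i,T_i])R^\top du.$$
The drift raises the degree by at least two. So $\tilde Y=\Lambda_s^{-1}Y\Lambda_s$ solves a strictly triangular linear equation with diffusion coefficients $O(s^{-1/2})$ and drift coefficients $O(s^{-1})$. Its Picard expansion stops after at most $n$ steps, and the Burkholder–Davis–Gundy inequality costs at most $Cp$ per step. The inverse of the unipotent matrix $\tilde Y$ is a polynomial in it. This proves the moment bound. For the last claim, take $p$ of order $\log t$.

(b) Restrict all operators to $W^1$, which we may assume is nonzero. We claim that, for $j\ge1$ and $y\in V_{j+1}$,
$$\mathbb E\int_0^1\sum_i|T_i'^\top R_u^\top y|^2du\ge c|y|^2.\tag{9}$$
Otherwise, since $w_u$ has full support, the orbit of some $y\neq0$ spans a submodule $U\subset V_{j+1}$ orthogonal to every $T_i'V_j$. The orthogonal projection $W^j\to U$ is then a module map onto a semisimple module. It does not vanish on $W^{j+1}$, a contradiction.

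Fix a unit vector $\theta$. Let $\theta_u=\tilde Y_u^\top\theta$, with components $\theta_u^j$, and put $F_j=s^{-1}\int_0^s\mathbb E|\theta^j_u|^2du$. By (a), $c\le\sum_jF_j\le C$. We have
$$d\theta^j=s^{-1/2}\sum_iRT_i'^\top R^\top\theta^{j+1}dB^i+O(|\theta_u|/s)\,dB+O(|\theta_u|/s)\,du.$$
Take an integer $1\le\ell\le s$ and put $\varepsilon=\ell/s$. On $[u,u+\ell]$, freeze $\theta^{j+1}$ at time $u$ and drop the last two terms. The error has second moment $O(\varepsilon^2)$. Applying (9) on each unit interval gives
$$\mathbb E|\theta^j_{u+\ell}-\theta_u^j|^2\ge c\varepsilon\,\mathbb E|\theta_u^{j+1}|^2-C\varepsilon^2.$$
Integrating over $u\le s-\ell$ yields $4F_j\ge c\varepsilon F_{j+1}-C\varepsilon^2$. Optimizing $\ell$ gives $F_{j+1}\le C(\sqrt{F_j}+1/s)$. Hence $F_1\ge c$ once $s$ exceeds a constant $s_0$.

The matrix $\tilde\Gamma=\Lambda_s^{-1}\Gamma_{[0,s]}\Lambda_s^{-1}=\int_0^s\tilde Y\Lambda_s^{-2}\tilde Y^\top du$ satisfies $\theta^\top\tilde\Gamma\theta\ge s^{-1}\int_0^s|\theta^1_u|^2du$. By (a) and Paley–Zygmund,
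$$\mathbb P(\theta^\top\tilde\Gamma\theta\ge c)\ge c\qquad(s\ge s_0).\tag{10}$$

To amplify this, let $b=\lceil\log^2t\rceil$ and $s'=\lfloor s/b\rfloor$. If $s'<s_0$, then $s\le L$, and the control $\rho(w_u)^{-1}x$ on $[0,1]$ suffices. Otherwise write
$$\Lambda_{s'}^{-1}\Gamma_{[0,bs']}\Lambda_{s'}^{-1}=\sum_{k<b}X_k\tilde\Gamma_kX_k^\top,\qquad X_k=\Lambda_{s'}^{-1}\rho(w_{ks'})\Lambda_{s'}.$$
Here $\tilde\Gamma_k$ satisfies (10) and is independent of the path before $ks'$. With overwhelming probability, the sum and all $X_k^{\pm1}$ have norm at most $L$. For fixed $\theta$, outside a further event of probability $(1-c)^b$, some summand has quadratic form at least $c|X_k^\top\theta|^2\ge1/L$. A union bound over a sufficiently fine net of polylogarithmic size bounds the least eigenvalue of the sum below by $1/L$. Finally, $\Lambda_s$ and $\Lambda_{s'}$ differ by factors at most $L$. ∎

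### B.3 Proof of Theorem 4.2, parts 1 and 2

It suffices to construct $Z_t$, with the stated second moment, such that
$$\mathbb E\,\partial_vf(w_t)=\mathbb E[f(w_t)\langle Z_t,v\rangle]\qquad(v\in\mathfrak g,\ f\in C_c^\infty).\tag{11}$$
Indeed, for $p_0\in C_c^\infty$, the choice $f=p_0(g\,\cdot)$ gives $\nabla p_t(g)=\mathbb E[p_0(gw_t)Z_t]$. Both $p_t$ and the right side depend continuously on $p_0$ in $L^1(\mu)$. The equation therefore holds for every density in the sense of distributions, and hence almost everywhere. By (1), this is part 1.

With $s=t\wedge1$, the adapted control $A_u^{-1}v/s$ on $[0,s]$ produces $v$. By (3),
$$Z^\flat=\frac1s\int_0^sA_u^{-\top}dB_u$$
satisfies (11), and $\mathbb E|Z^\flat|^2\le C/s$. We take $Z_t=Z^\flat$ unless $G$ is amenable and $t\ge4$, which we now assume.

**The slow control.** Let $\Pi$ be the orthogonal projection onto $\mathfrak n^\perp$. For $\tau\in\{1,2,4,\dots\}$ with $\tau\le\sqrt t$, set
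$$h^\tau_u(v)=\tau^{-1}\Pi A_u^{-1}v\qquad(u\le\tau).$$
The action on $\mathfrak g/\mathfrak n$ is bounded, so $\|h^\tau(v)\|^2\le C|v|^2/\tau$. This control produces $v-A_\tau r_\tau(v)$, where
$$r_\tau(v)=\frac1\tau\int_0^\tau A_\tau^{-1}A_u(1-\Pi)A_u^{-1}v\,du\in\mathfrak n.$$
Let a bar denote reduction modulo $\mathfrak e$. The map $1-\Pi$ is the identity on $\mathfrak n$, so it descends to $W^0$ and does not lower degrees. Its conjugate $\Lambda_\tau^{-1}(1-\Pi)\Lambda_\tau$ is therefore bounded. For unit $v$, Lemma B.3(a) and the moment bound of §A give
$$\mathbb E|\Lambda_\tau^{-1}\bar r_\tau(v)|^2\le C,\qquad\mathbb E|r_\tau(v)|^2\le e^{2C_1\tau}.\tag{12}$$
Define the deterministic matrix $\Sigma_\tau=\sum_i\mathbb E[r_\tau(e_i)r_\tau(e_i)^\top]$.

**Intervals that absorb the remainder.** From now on, $\Gamma_I$ refers to the module $\mathfrak n$. Put $d=2n^2$ and $m=9d$. A *family* consists of $m$ non-overlapping intervals in $[1,t/2]$ whose endpoints are powers of two. There are at most $L$ families.

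**Lemma B.4.** *With probability at least $1-L\tau/\sqrt t$, some family has $\operatorname{tr}(\Sigma_\tau\Gamma_I^{-1})\le L/\tau$ for all its intervals $I$.*

*Proof.* We define stopping times, starting from $\sigma_0=\tau^2$. Suppose $\sigma=\sigma_k\le t/2$, and let $x\in\mathfrak n$. Work on the overwhelming event on which Lemmas B.1 and B.3 hold at all dyadic scales and restarting times. Then a control on $[\sigma,2\sigma]$ produces $x$ modulo $\mathfrak e$ at cost at most
$$L|\Lambda_\sigma^{-1}\rho(w_\sigma)^{-1}\bar x|\le L|\Lambda_\sigma^{-1}\bar x|\le L\tau^{-1/2}|\Lambda_\tau^{-1}\bar x|.$$
The last step uses $\bar x\in W^1$ and $\sigma\ge\tau^2$. The remainder $y\in\mathfrak e$ satisfies $|A_{2\sigma}^{-1}y|\le e^{L\sqrt\sigma}|x|$.

Restart at $2\sigma$ and wait for the time $\Theta_{\mathfrak e}(L\sqrt\sigma+(C_1+1)\tau)$. Let $\sigma_{k+1}$ be the next power of two. We use this definition on the whole probability space. On the overwhelming event, $I=[\sigma_k,\sigma_{k+1}]$ satisfies
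$$|x|_I\le L\tau^{-1/2}|\Lambda_\tau^{-1}\bar x|+e^{-(C_1+1)\tau}|x|\qquad(x\in\mathfrak n).$$
By (12), $\operatorname{tr}(\Sigma_\tau\Gamma_I^{-1})\le L/\tau$.

Since $\tau\le\sqrt{\sigma_k}$, Lemma B.2 gives $\mathbb E\sqrt{\sigma_{k+1}\wedge t}\le L\,\mathbb E\sqrt{\sigma_k\wedge t}$. As $m$ is constant, $\mathbb E\sqrt{\sigma_m\wedge t}\le L\tau$. Markov's inequality bounds $\mathbb P(\sigma_m>t/2)$ as required. ∎

**From small controls to small Skorokhod integrals.** Split the noise into the independent parts $B'=\Pi B$ and $B''=(1-\Pi)B$. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on $B'$, and $\delta''$ for the Skorokhod integral in $B''$.

Let $\hat A$ solve $d\hat A=\hat A\operatorname{ad}(\circ dB')$ with $\hat A_0=1$. Then $A=X\hat A$, where $dX=X\operatorname{ad}(\hat A\circ dB'')$. Products of $n$ elements of $\operatorname{ad}\mathfrak n$ vanish. So, given $B'$, the entries of $A_u$ are polynomials of degree $n$ in $B''$.

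Restrict $A_u$ to $\mathfrak n$, and let $\operatorname{adj}$ denote the adjugate matrix. Then
$$Q_I=\det\Gamma_I,\qquad P_I(x)_u=1_I(u)A_u^\top\operatorname{adj}(\Gamma_I)x$$
are polynomials of degree $d$. For a family $\mathcal J$, define
$$U_{\mathcal J}(x)=\frac{\sum_{I\in\mathcal J}P_I(x)/\mathbb E'Q_I}{\sum_{I\in\mathcal J}Q_I/\mathbb E'Q_I},\qquad\Xi_{\mathcal J}=\sum_{I\in\mathcal J}\frac{\mathbb E'\operatorname{adj}\Gamma_I}{\mathbb E'Q_I}.$$
The control $U_{\mathcal J}(x)$ is a convex combination of the cheapest controls $P_I(x)/Q_I$, so it produces $x$.

**Lemma B.5.** *(a) $\mathbb E'(\delta''U_{\mathcal J}(x))^2\le C\,x^\top\Xi_{\mathcal J}x$.*

*(b) There is $L_*=C(\log t)^C$ such that, with probability at least $1-L\tau/\sqrt t$, some family has $\operatorname{tr}(\Sigma_\tau\Xi_{\mathcal J})\le L_*/\tau$.*

*Proof.* (a) Let $P$ and $Q$ be the numerator and denominator of $U=U_{\mathcal J}(x)$. For $I=[a,b]$, the determinant $Q_I$ is $(\det A_a)^2$ times a function of the increments in $I$, and $\det A_a$ depends only on $B'$. So the $Q_I$ are independent given $B'$. By (4),
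$$\mathbb P'(Q\le\varepsilon)\le(C\varepsilon^{1/d})^m\le C\varepsilon^9,$$
and hence $\mathbb E'Q^{-8}\le C$.

Approximating $U$ by $P/(Q+\varepsilon)$ justifies the formula $DU=DP/Q-P\otimes DQ/Q^2$. Hölder's inequality and the equivalence of polynomial norms, with $\mathbb E'Q=m$, give
$$\mathbb E'\|U\|^2+\mathbb E'\|DU\|^2\le C\,\mathbb E'\|P\|^2.$$
Finally, $\|P_I(x)\|^2=Q_I\cdot x^\top\operatorname{adj}(\Gamma_I)x$ is a product of two nonnegative polynomials. Its mean is at most $C$ times the product of their means. Thus $\mathbb E'\|P\|^2\le Cx^\top\Xi_{\mathcal J}x$.

(b) Outside a set of paths $B'$ of probability $L\tau/\sqrt t$, the event of Lemma B.4 has conditional probability at least $\frac12$. One fixed family then realizes it with conditional probability at least $\beta=1/L$.

For an interval $I$ of this family, put $F=\operatorname{tr}(\Sigma_\tau\operatorname{adj}\Gamma_I)\ge0$. Since $\mathbb P'(Q_I>2\,\mathbb E'Q_I/\beta)\le\beta/2$,
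$$\mathbb P'\Big(F\le\frac{2L}{\beta\tau}\,\mathbb E'Q_I\Big)\ge\frac\beta2.$$
By (4), $\mathbb E'F\le C\beta^{-d-1}(L/\tau)\,\mathbb E'Q_I$. Sum over the $m$ intervals. ∎

**Definition of $Z_t$.** Call $\tau$ *good* if the event of Lemma B.5(b) occurs for the path restarted at $\tau$. In that case, let $U^\tau$ be the control $U_{\mathcal J}$ of the restarted path, for the first suitable family in a fixed ordering. Let $\tau^*$ be the largest good value. On $\{\tau^*=\tau\}$, define
$$\langle Z_t,v\rangle=\int_0^\tau\langle h_u^\tau(v),dB_u\rangle+\delta''U^\tau(r_\tau(v)).\tag{13}$$
Here $\delta''$ acts on the increments of $B''$ after $\tau$. If no value is good, put $Z_t=Z^\flat$. Only the path up to time $\sqrt t+t/2\le t$ is used.

**Verification.** The event $\{\tau^*=\tau\}$ depends only on the increments of $B'$ after $\tau$. We can therefore apply (3) twice with its indicator held fixed.

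- Condition on all increments after $\tau$. The first term of (13) accounts for the direction $v-A_\tau r_\tau(v)$.
- Condition on $B|_{[0,\tau]}$ and $B'$. The second term accounts for $A_\tau r_\tau(v)$.

The two directions sum to $v$. The event that no value is good depends only on increments after time $1$, so (3) applies to $Z^\flat$ on that event. Summing over the events proves (11).

The path before $\tau$, and in particular $r_\tau$, is independent of the restarted path. Lemma B.5(a) thus gives
$$\mathbb E|Z_t|^2\le C\,\mathbb P(1\text{ is not good})+\sum_\tau\mathbb P(\tau^*=\tau)\,\frac{C(1+L_*)}\tau.$$
If $2\tau\le\sqrt t$, then $\mathbb P(\tau^*=\tau)\le\mathbb P(2\tau\text{ is not good})\le L\tau/\sqrt t$. For the largest $\tau$ this bound is trivial. There are $O(\log t)$ terms, so $\mathbb E|Z_t|^2\le L/\sqrt t$. This is also at most a constant for $t\ge4$. ∎

### B.4 Proof of Theorem 4.2, part 3

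By (2), it suffices to bound $\mathcal I(p_t)$ from below. If $G$ is non-amenable, the spectral gap gives $\frac12\int|\nabla f|^2d\mu\ge\lambda_0\int f^2d\mu$. Taking $f=\sqrt{p_t}$ yields $\mathcal I(p_t)\ge8\lambda_0$.

Now let $G$ be amenable with $\mathfrak e\neq0$.

**An action by similarities.** Take a simple quotient $V=\mathfrak e/\mathfrak e'$. Its form $\alpha$ is nonzero, and $V$ is an abelian ideal of $\mathfrak g/\mathfrak e'$. Choose $a$ with $\alpha(a)\ne0$. The spectrum of $\operatorname{ad}a$ is imaginary on $\mathfrak g/\mathfrak e$ and has real part $\alpha(a)$ on $V$. Its imaginary spectral subspace in $\mathfrak g/\mathfrak e'$ is therefore a subalgebra complementary to $V$.

This semidirect decomposition makes the universal cover of $G$ act on $V$ by similarities. The image contains all translations and a non-isometry, so its center is trivial. The action therefore descends to $G$. The ideal $\mathfrak n$ acts by translations and gives all of them.

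Let $z\in V$ be independent of $B$, and let $\nu_t$ be the law of
$$w_t\cdot z=\rho(w_t)z+\int_0^t\rho(w_u)\,\beta(\circ dB_u).$$
Here $\beta:\mathfrak g\to V$ is linear, $\beta(\mathfrak n)=V$, and $\rho(w_u)$ depends only on $B'$.

**Large balls have small mass.** Given $z$ and $B'$, the vector $w_t\cdot z$ is Gaussian with covariance at least $c\int_0^te^{2\alpha(B_u)}du$. Bougerol's identity (1983) states that $\zeta(\int_0^te^{2b_u}du)^{1/2}$ has the law of $\sinh b_t$, for a standard Brownian motion $b$ and an independent standard normal $\zeta$. Centering a Gaussian only increases the mass of a symmetric interval. Applying these facts to one coordinate gives
$$\nu_t(|\cdot|\le R)\le C\log R/\sqrt t\qquad(R\ge2).\tag{14}$$

**One fixed ball has comparable mass.** Let $X_u=1-\alpha(B_u)$, and let $\mathbb P^*$ have density $X_t1\{\min_{[0,t]}X>0\}$ on paths up to time $t$. Under $\mathbb P^*$, $X$ is a time-scaled three-dimensional Bessel process, and $B$ acquires a drift of size at most $C/X$.

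Almost surely $X_u\ge u^{1/3}$ for large $u$, and $\|\rho(w_u)\|=e^{1-X_u}$. So $w_t\cdot z$ converges $\mathbb P^*$-almost surely to a finite limit that does not depend on $z$. Also $X_t/\sqrt t$ is tight for $t\geq1$. Hence, for a constant $R_0\ge2$ and all large $t$,
$$\nu_t(|\cdot|\le R_0)\ge\mathbb E^*\big[X_t^{-1};\,|w_t\cdot z|\le R_0\big]\ge c/\sqrt t.\tag{15}$$

**Conclusion.** Fix $z_1$ with $|z_1|=3R_0$, and consider the disjoint balls of radius $R_0$ around $z_1,2z_1,\dots,Jz_1$. For a large constant $J$, (14) shows that one of them has mass at most a quarter of the bound in (15). Data processing and the triangle inequality give
$$H(\nu_t,\ \nu_t\text{ translated by }z_1)\ge c\,t^{-1/4}.\tag{16}$$
Let $g_*\in G$ act as translation by $z_1$, and take $z=g_0^{-1}\cdot0$. Then $g_t^{-1}\cdot0\sim\nu_t$ and $(g_tg_*)^{-1}\cdot0=g_t^{-1}\cdot0-z_1$. Combining (16) with (6) gives $\mathcal I(p_t)\ge c/\sqrt t$. ∎

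### B.5 Proof of Proposition 4.3

Let $f$, $f_g$ and $p$ be the densities of $w_T$, $gw_T$ and $g_T$.

**Part 1.** Put $a=f_g/p$ and $b=f/p$. By Bayes' rule,
$$\frac{dq_T}{dp_0}(g)-1=\int(a-1)(b-1)\,p\,d\mu.$$
Where $b\le4$, we have $|a-1||b-1|\le C[(\sqrt a-1)^2+(\sqrt b-1)^2]$. Where $b>4$, use $\int|a-1|\,p_0(dg)\le2$ and $b-1\le3(\sqrt b-1)^2$. With the triangle inequality and the convexity of $H^2$, this gives
$$\mathrm{TV}(q_T,p_0)\le C\big[\mathbb E H^2(f_{g_0},p)+H^2(f,p)\big]\le C\,\mathbb E H^2(f_{g_0},f).$$
By inversion invariance and (6), $H^2(f_g,f)\le\frac14\operatorname{dist}(e,g)^2\,\mathcal I(k_T)$. Theorem 4.2, applied to the target $k_1$, gives $\mathcal I(k_T)\le\mathbb E|Z_{T-1}|^2\le C(\log T)^C/\sqrt T$.

**Part 2.** Let $p_0$ be uniform on $\{e,g_*\}$. Then
$$q_T(\{e\})-\frac12=\frac14\int\frac{(f-f_{g_*})^2}{f+f_{g_*}}\,d\mu\ge\frac14H^2(f,f_{g_*}).$$
Push forward by $g\mapsto g\cdot0$ and apply (16) with $z=0$.

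**Part 3.** We may assume $\varepsilon<1$. The affinity $a_T(g)=\int\sqrt{ff_g}\,d\mu$ is a matrix coefficient of the left regular representation at a unit vector. So $\int a_T\,dk_s\le e^{-\lambda_0s}$. By data processing, $a_T$ is nondecreasing in $T$. Monotone convergence, with $s$ large, gives some $g\neq e$ with $a_T(g)\le\varepsilon^2$ for all $T$.

Choose a neighborhood $O$ of $e$ disjoint from $gO$. Choose $\eta>0$ so small that $k_\eta(O^c)\le\varepsilon^2$ and $\mathrm{TV}(k_1,k_{1+\eta})\le\varepsilon^2$. Set
$$p_0=\varepsilon k_\eta+(1-\varepsilon)\,gk_\eta.$$
This target is smooth and positive, and $p_0(O)\le2\varepsilon$.

Let $T\ge1$. The affinity bound gives a set $\Omega$ with $k_{T+\eta}(\Omega^c)\le\varepsilon^2$ and $gk_{T+\eta}(\Omega)\le\varepsilon^2$. We also have $\mathrm{TV}(k_T,k_{T+\eta})\le\varepsilon^2$ and $k_{T+\eta}\le p_T/\varepsilon$. Therefore
$$q_T(O^c)\le2\varepsilon^2+\varepsilon^{-1}\,\mathbb P(g_0\notin O,\ g_T\in\Omega)\le2\varepsilon^2+\varepsilon^{-1}(\varepsilon^3+\varepsilon^2)\le4\varepsilon.$$
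Thus $\mathrm{TV}(q_T,p_0)\ge1-6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ finishes the proof. ∎
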